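\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vp}{\varphi}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Multilevel Temporal Difference Learning in Continuous Time:\\ a Sharp Model-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
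\maketitle

\begin{abstract}
We study how many observations of a diffusion are needed for policy evaluation with linear features. Kobeissi and Bach proved that TD(0) reaches its continuous-time fixed point with squared error $O(1/k)$ when the drift is known, and $O(k^{-1/3})$ when it is not. Later high-order schemes improve the second exponent, but their bounds remain polynomially slower than $1/k$. We introduce a model-free variant of TD(0) which reads three consecutive states per iteration, at a random time scale. Its squared error is $O(\log^2k/k)$, with explicit constants and without regularisation, projection or ellipticity. We prove that no method seeing only features and rewards has a better rate uniformly in the state dimension, even with adaptive observation times. With independent pairs of states instead of triples, every such method loses a power of $k$.
\end{abstract}

\section{Introduction}
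A diffusion $(X_t)_{t\ge0}$ on the torus $\TT^d=\RR^d/\ZZ^d$, a reward $r$ and a discount rate $\rho>0$ define the value function
\begin{equation}\label{eq:V}
V(x)=\EE\Big[\int_0^\infty e^{-\rho t}r(X_t)\,dt\,\Big|\,X_0=x\Big],
\qquad dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .
\end{equation}
Policy evaluation asks for an approximation of $V$ built from finitely many observations. A method is \emph{model-free} if it uses neither $b$ nor $\sigma$.

Model-free methods face a conflict. The time step $h$ must be small for the discretisation bias to vanish, but the variance of the temporal difference (TD) grows like $1/h$. Kobeissi and Bach \cite{KB} cancel this variance with a correction that requires the drift $b$, and obtain the rate $1/k$ for averaged TD(0). They observe that this theorem does not extend to their model-free method. We show that the conflict can be resolved without knowing $b$, at the price of a factor $\log^2k$, and we prove a matching lower bound.

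\subsection{Definitions of the main objects}
Let $\cA=b\cdot\nabla+\frac12\tr(\sigma\sigma^\top D^2)$ be the generator and let $\cL=\rho-\cA$. The approximation of $V$ is written $v=v_\theta$, with $\theta\in\RR^n$, and we set $\vp=\nabla_\theta v_\theta$.

\paragraph{Definitions of the update directions.}
An observation with step $h\in(0,1]$, made around some time $t$, is
\[
(X^-,X,X',R)=\Big(X_{t-h},\,X_t,\,X_{t+h},\,\frac1h\int_t^{t+h}r(X_s)\,ds\Big).
\]
This is a real-world observation in the sense of \cite{KB}, together with the preceding state. With $\gamma_h=e^{-\rho h}$, the standard TD is
\[
\delta_h=\tfrac1h\big(v(X)-\gamma_hv(X')\big)-R .
\]
The direction of \emph{level} $l\ge0$ uses the step $h=2^{-l}$ and is defined by
\begin{equation}\label{eq:g}
\begin{aligned}
g^0(\theta)&=\delta_1\,\vp(X),\\
g^l(\theta)&=\tfrac12\,\delta_h\big(\vp(X)-\gamma_h\vp(X^-)\big)+\tfrac12(1-\gamma_h)R\,\vp(X^-)\qquad(l\ge1).
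\end{aligned}
\end{equation}

\paragraph{Definition of the algorithm.}
Fix $\theta_0\in\RR^n$, $\alpha>0$ and an integer $k_0\ge2$, and let $L_k=\lceil\log_2(k+k_0)\rceil$. At iteration $k\ge0$, draw $l_k$ uniformly in $\{0,\dots,L_k-1\}$, independently of the past. Make one observation with step $2^{-l_k}$, and let $g_k$ be the resulting direction of level $l_k$. \emph{Multilevel TD(0)} and its average are
\begin{equation}\label{eq:ML}\tag{ML-TD0}
\theta_{k+1}=\theta_k-\frac{\alpha}{L_k}\,g_k(\theta_k),
\qquad
\bar\theta_k=\frac{\sum_{j<k}L_j^{-2}\theta_j}{\sum_{j<k}L_j^{-2}} .
\end{equation}
With linear features, an iteration costs three evaluations of $\vp$ and $O(n)$ operations. The number of iterations need not be known in advance.

\subsection{Motivations}
\paragraph{The cost of a single time scale.}
The usual way to reduce the bias is a scheme of higher order $\nu$ \cite{Zhu,MZ,Mou}, which requires more smoothness as $\nu$ grows. For $k$ observations at step $h$, the available bounds contain a statistical term $1/(kh)$ and a discretisation term $h^{2\nu}$; see \cite{Zhu} and \cite[Theorem~1]{Mou}. Optimising over $h$ gives the second line of the table below, where approximation errors and logarithms are omitted. No fixed order comes within logarithmic factors of $1/k$.

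\begin{center}
\begin{tabular}{lcc}
\toprule
Method & Needs $b$ & Squared error\\
\midrule
Regularised standard TD(0) \cite[Corollary 4.4]{KB} & no & $k^{-1/3}$\\
Least-squares schemes of order $\nu$ \cite{Zhu,Mou} & no & $k^{-2\nu/(2\nu+1)}$\\
Multilevel TD(0) (Theorem \ref{thm:main}) & no & $k^{-1}\log^2k$\\
Averaged stochastic TD(0) \cite[Theorem 4.6]{KB} & yes & $k^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
The faster model-free rate $k^{-2/3}$ of \cite[Theorem 4.3]{KB} is towards a limit biased by regularisation.

\paragraph{The role of the third state.}
The TD $\delta_h$ has size $h^{-1/2}$. In \eqref{eq:g} it multiplies a backward difference of features, which has size $h^{1/2}$. The product has bounded variance, and the mean of $g^l$ is exactly the change in the mean TD(0) direction when the step goes from $2h$ to $h$. The bias can therefore be removed one scale at a time, at the same cost for each scale.

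\subsection{Main contributions and originalities}
\begin{itemize}
\item For any parametrisation, the directions \eqref{eq:g} have bounded second moments, and their means add up to the continuous-time TD(0) direction (Proposition \ref{prop:dir}).
\item For linear parametrisations, \eqref{eq:ML} converges at rate $\log^2k/k$ to the same limit as in \cite{KB} (Theorem \ref{thm:main}). Lipschitz dynamics and $C^2$ features suffice. The observations may come from a single mixing trajectory.
\item This is the minimax rate, including the power of the logarithm, among methods that see only features and rewards. This holds over dimension-free classes of any finite smoothness (Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}).
\item For these methods, independent pairs of states are polynomially worse than triples (Theorem \ref{thm:pairs}).
\item In the observation model of \cite{KB}, we improve the rate $k^{-1+\ee}$ in their Theorem 4.6 to $\log k/k$. For reversible dynamics we obtain their rate $1/k$ without the drift (Theorem \ref{thm:extra}).
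\end{itemize}
The telescoping principle is that of multilevel Monte Carlo \cite{Giles}, with a random level as in \cite{RG}. Section \ref{sec:related} gives further credits.

\section{Assumptions}
\paragraph{Assumption on the model.}
The diffusion may be degenerate and non-reversible. We only require the following.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} The functions $b$ and $\sigma$ are Lipschitz, $r$ is bounded and measurable, and $m$ is an invariant probability measure of \eqref{eq:V}.
\end{enumerate}
We write $\|\cdot\|_p$ for the $L^p(m)$ norm of a function and for the $L^p$ norm of a random variable.

\paragraph{Assumption on the law of the observations.}
Each observation should start close to equilibrium.
\begin{enumerate}[label=\textbf{A\arabic*},start=2]
\item\label{A2} Given $l_k$ and the earlier levels and observations, the law of $X_k^-$ is at most $(1+\beta_k)m$, where the $\beta_k\ge0$ are deterministic and $\Lambda=\prod_{k\geq0}(1+\beta_k)<\infty$. Given also $X_k^-$, the rest of the observation is generated by \eqref{eq:V} started at $X_k^-$.
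\end{enumerate}
Independent starting points with law $m$ give $\Lambda=1$. One may also follow a single trajectory and pause between observations.

\begin{lemma}\label{lem:traj}
Suppose that the time-one transition kernel has a Lebesgue density with values in $[\kappa,1/\kappa]$, for some $\kappa>0$. Follow one trajectory from any initial state, and wait for a time $1+\lceil\frac2\kappa\ln\frac{2(k+1)}\kappa\rceil$ before starting observation $k$. Then \ref{A2} holds with $\Lambda\le2$.
\end{lemma}
Such a $\kappa$ exists when $b,\sigma$ are smooth and $\sigma\sigma^\top$ is invertible. All proofs are in the appendices.

\section{Preliminary results in the general case}
Fix $\theta$ and suppose that $v$ and $\vp$ are $C^2$ in $x$. For an observation started from $m$, define the mean TD(0) direction and its continuous-time counterpart by
\[
G_h(\theta)=\EE[\delta_h\vp(X)],\qquad G_0(\theta)=\EE_m[(\cL v-r)\vp].
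\]
For $f\in C^2(\TT^d)$, let
\[
\|f\|_*=(1+\rho)\|f\|_4+\|\cA f\|_4+3\|\sigma^\top\nabla f\|_4 .
\]

\begin{proposition}\label{prop:dir}
Assume \ref{A1} and $X^-\sim m$. Let $u\in\RR^n$ and $w=u^\top\vp$. For $L\ge1$, $l\ge0$ and $0<h\le1$,
\begin{align}
\sum_{j=0}^{L-1}\EE[g^j(\theta)]&=G_{2^{1-L}}(\theta),\label{eq:tele}\\
\|u^\top g^l(\theta)\|_2&\le\|w\|_*\big(\|v\|_*+\|r\|_4\big),\label{eq:mom}\\
\big|u^\top\big(G_h(\theta)-G_0(\theta)\big)\big|&\le\tfrac23\sqrt h\,\|w\|_*\big(\|v\|_*+\|r\|_4\big).\label{eq:bias}
\end{align}
\end{proposition}
Thus, for $l$ uniform in $\{0,\dots,L-1\}$ and $h=2^{1-L}$, the vector $Lg^l$ has the same mean as the standard direction $\delta_h\vp(X)$. Its second moment is $O(L^2)$, whereas that of the standard direction is in general of order $2^L$ \cite[Proposition 3.1]{KB}.

\section{Convergence results in the linear setting}
We add one assumption for the rest of the paper.
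\begin{enumerate}[label=\textbf{A\arabic*},start=3]
\item\label{A3} We have $v_\theta=\theta^\top\vp$, where the coordinates of $\vp\in C^2(\TT^d;\RR^n)$ are linearly independent in $L^2(m)$.
\end{enumerate}

\subsection{Identification of the limit}
Let $H=\EE_m[\vp\,\cL\vp^\top]$ and let $S$ be its symmetric part. Invariance gives $0=\EE_m[\cA(v^2)]=\EE_m[2v\cA v+|\sigma^\top\nabla v|^2]$, hence
\begin{equation}\label{eq:S}
|\theta|_S^2:=\theta^\top S\theta=\rho\|v_\theta\|_2^2+\tfrac12\|\sigma^\top\nabla v_\theta\|_2^2 .
\end{equation}
So $S$ is positive definite and $G_0$ has the unique zero
\[
\theta^*=H^{-1}\EE_m[r\vp].
\]
The limit $\theta^*$ and the loss $|\theta-\theta^*|_S^2$ are those of \cite[Theorem 4.6]{KB}. The function $v_{\theta^*}$ is the Galerkin solution of $\cL V=r$, and equals $V$ when $V$ is in the span of the features. Our bound involves the finite constants
\[
K=\max_{\theta\ne0}\frac{\|v_\theta\|_*}{|\theta|_S}\ge1,
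\qquad B=\|v_{\theta^*}\|_*+\|r\|_4 .
\]
Since $|\theta^*|_S^2=\EE_m[rv_{\theta^*}]\le K\|r\|_4|\theta^*|_S$, we have $|\theta^*|_S\le K\|r\|_4$ and $B\le(1+K^2)\|r\|_4$.

\subsection{Averaging multilevel TD(0)}
\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}, $k_0\ge4K^4$ and $\alpha\le(4K^4\tr S)^{-1}$. For every $k\ge1$, \eqref{eq:ML} satisfies
\[
\EE\big[|\bar\theta_k-\theta^*|_S^2\big]\le
\Lambda\,\frac{\lceil\log_2(k+k_0)\rceil^2}{k}
\Big(\frac{8|\theta_0-\theta^*|^2}{\alpha}+48K^2B^2(n+1)\Big).
\]
\end{theorem}
The constants $K$ and $B$ depend on the features only through their span. As in \cite{BM}, neither the tuning nor the bound involves the smallest eigenvalue of $S$. The state dimension $d$ does not appear either.

\subsection{Optimality of the rate}
For an integer $q\ge1$, let $\cM_q$ be the class of models $(b,\sigma,r,\vp)$, on a torus of any dimension, with the following properties. The data are $C^\infty$, $\sigma$ is constant and invertible, $\rho=1$, $n=2$, and
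\begin{equation}\label{eq:class}
\tfrac12I\le S\le2I,\qquad
\max\big(\|\sigma^\top\nabla\vp_i\|_4,\ \|\cA^p\vp_i\|_4,\ \|\cA^pr\|_4\big)\le2
\quad(i=1,2,\ \ 0\le p\le q).
\end{equation}

Suppose that countably many independent stationary trajectories are available. A \emph{measurement} returns the value at one time, or the mean over a bounded time interval, of one of $\vp_1,\vp_2,r$ along one trajectory. A \emph{$k$-measurement estimator} chooses $k$ measurements and outputs $\hat\theta\in\RR^2$, with no other information on the model. It may be randomised, each choice may depend measurably on the previous answers, and the times need not increase. This covers standard and multi-step TD, least-squares TD and the high-order Bellman scheme of \cite{Mou}. An iteration of \eqref{eq:ML} uses at most seven measurements.

\begin{theorem}\label{thm:lower}
Let $q\ge1$, $d\ge5$ and $k\ge4^q$. For every $k$-measurement estimator, there is a model in $\cM_q$ of dimension at most $d$ for which
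\[
\EE\big[|\hat\theta-\theta^*|_S^2\big]\ge\frac{10^{-6}}k
\min\Big(\Big\lfloor\frac{d-3}2\Big\rfloor,\Big\lfloor\frac{\log_2k}{2q-1}\Big\rfloor\Big)^2 .
\]
\end{theorem}
On $\cM_q$ we have $\|\vp_i\|_*\le12$, so $K\le24$. Moreover $\tr S\le4$, and $B$ and $|\theta^*|$ are uniformly bounded. Theorem \ref{thm:main} therefore applies to the whole class with $\theta_0=0$ and a single choice of $(\alpha,k_0)$. This gives the following.

\begin{corollary}\label{cor:minimax}
There are absolute constants $c,C>0$ such that, for $q\ge1$ and $k\ge4^q$,
\[
\frac{c\log^2k}{q^2k}\le\inf_{\hat\theta}\sup_{\cM_q}\EE\big[|\hat\theta-\theta^*|_S^2\big]\le\frac{C\log^2k}{k},
\]
where the infimum is over $k$-measurement estimators. Multilevel TD(0) attains this rate.
\end{corollary}

The next theorem shows why we added a state to the observations of \cite{KB}.

\begin{theorem}\label{thm:pairs}
Let $q\ge1$ and $k\ge4^q$. Consider an estimator that sees only $(\vp(X),\vp(X'),R)$ for $k$ transitions, each from a fresh stationary trajectory, with steps chosen adaptively in $(0,1]$. There is a model in $\cM_q$ of dimension five for which
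\[
\EE\big[|\hat\theta-\theta^*|_S^2\big]\ge c\,k^{-1+\frac1{2q}},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\subsection{Two cases where pairs suffice}
In this subsection we replace \ref{A2} by the hypotheses of \cite{KB}, with smoothness index $p\ge2$.
\begin{enumerate}[label=\textbf{A\arabic*},start=4]
\item\label{A4} We have $r,b,\sigma\in C^p$ and $\vp\in C^{p+2}$. The triples $(X_k,X_k',R_k)$ are independent, with deterministic steps $h_k$. They come from \eqref{eq:V}, or from one Euler--Maruyama step with $R_k=r(X_k)$. For every $f\in C^p$ there is $C_f$ such that $|\EE[f(X_k)]-\EE_m[f]|\le C_fh_k$ for all $k$.
\end{enumerate}
We consider two directions:
\begin{align}
g(\theta)&=\Big(\delta_h+\tfrac1h\big(X'-X-hb(X)\big)\cdot\nabla v(X)\Big)\vp(X),\label{eq:sto}\\
g(\theta)&=\tfrac1{2h}\big(v(X')-v(X)\big)\big(\vp(X')-\vp(X)\big)+\big(\rho v(X)-R\big)\vp(X).\label{eq:sym}
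\end{align}
The first is the model-based direction of \cite{KB}, with $X'-X$ the increment lifted to $\RR^d$. The second is model-free. It is meant for symmetric $H$, which includes all reversible dynamics.

\begin{theorem}\label{thm:extra}
Assume \ref{A1}, \ref{A3} and \ref{A4}. Let $g_k$ be given by \eqref{eq:sto}, or by \eqref{eq:sym} if $H$ is symmetric. Set $\theta_{k+1}=\theta_k-\alpha g_k(\theta_k)$ and $\bar\theta_k=\frac1k\sum_{j<k}\theta_j$. There is $C\geq 1$, depending only on $(b,\sigma,r,\rho,m)$, the constants $C_f$ and the span of the features, such that if $\sup_jh_j\le1/C$ and $0<\alpha\le1/(C\tr S)$, then for $k\geq1$,
\[
\EE\big[|\bar\theta_k-\theta^*|_S^2\big]\le\frac{8|\theta_0-\theta^*|^2}{\alpha k}+\frac Ck\Big(n+\sum_{j<k}h_j^2\Big).
\]
\end{theorem}
For vanishing steps, the condition on $\sup_jh_j$ holds after discarding finitely many observations. The rate is $1/k$ when $\sum_jh_j^2<\infty$. When $\sum_{j<k}h_j^2=O(\log k)$ it is $\log k/k$, where \cite[Theorem 4.6]{KB} gives $k^{-1+\ee}$.

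\section{Extensions and limitations}
\subsection{Extensions}
\paragraph{Instantaneous rewards.}
If $r(X)$ is observed instead of the integrated reward, take $R=r(X)$ at level $0$ and $R=0$ at the other levels. Define $G_h$ with $R=r(X)$. Its reward part is then independent of $h$, so Proposition \ref{prop:dir} and Theorem \ref{thm:main} hold with the same proofs.

\subsection{Limitations}
\paragraph{About the upper bound.}
The learner must be able to choose its observation times, down to steps of order $1/k$. The tuning needs upper bounds on $\tr S$ and $K$, and $K$ grows when rapidly oscillating features are added. Assumption \ref{A2} and the weak convergence in \ref{A4} do not imply each other; both hold for independent starts from $m$. We count observations and do not claim to improve the dependence on the trajectory length obtained in \cite{Mou}.

\paragraph{About the lower bounds.}
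They concern $\theta^*$, and not the approximation of $V$ up to a constant factor. They do not cover methods that read the full state, such as that of \cite{Zhu}. The class $\cM_q$ bounds the action of the generator on the features and the reward, rather than the derivatives of $b$. Finally, the full factor $\log^2k$ is obtained in dimension of order $\log k$. In a fixed dimension our bounds leave a gap between $1/k$ and $\log^2k/k$.

\section{Related works}\label{sec:related}
\paragraph{TD learning and SGD.}
TD learning is due to Sutton \cite{Sutton}, and we average the iterates as in \cite{PJ}. Rates $1/k$ free of the smallest eigenvalue were proved for least squares by Bach and Moulines \cite{BM}, and for discrete-time TD(0) with i.i.d.\ samples by Kobeissi and Berthier \cite{KBe}. See \cite{LO} for Markovian samples. These TD results are for a fixed discrete-time chain and do not address the discretisation bias. Theorem \ref{thm:lsa} below is a bound of the type found in \cite{BM,KB,KBe}, for biased and non-identically distributed updates.

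\paragraph{Continuous-time RL.}
Continuous-time TD methods were developed by Doya \cite{Doya} and, for diffusions, by Jia and Zhou \cite{JZ}. The closest work is \cite{KB}, from which we take the setting, the limit and identity \eqref{eq:S}. High-order schemes appear in \cite{Zhu,MZ,Zheng}, and Mou \cite{Mou} analyses least-squares TD along one trajectory under uniform ellipticity. The trade-off in the choice of a single step is studied in \cite{Zhang,Zhu}. Direction \eqref{eq:sym} is the stochastic gradient of a discretised Dirichlet energy. The link between this energy and TD for reversible dynamics is in \cite{Ollivier} and \cite[Proposition 4.2]{KB}.

\paragraph{Multilevel methods and lower bounds.}
Multilevel Monte Carlo was combined with stochastic approximation in \cite{Frikha,DM}, and applied to trajectory lengths for Markovian data in \cite{DL}. A squared logarithm is the usual borderline case of Giles's complexity theorem \cite{Giles}. Our contribution is a level difference for TD that needs only three states, together with the proof that the squared logarithm is necessary. The lower bounds use Le Cam's two-point method \cite{Tsybakov}. Divergence bounds for adaptive Gaussian measurements appear, for other problems, in \cite{ACD,CLS}.

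\section{Conclusion}
With one more state per observation and a random time scale, model-free TD(0) comes within a factor $\log^2k$ of the model-based rate of \cite{KB}. For methods that see only features and rewards, this factor is necessary in dimension-free bounds, and independent pairs of states cannot achieve it. For reversible dynamics it disappears.

\begin{thebibliography}{99}
\small
\bibitem{ACD} E. Arias-Castro, E. Cand\`es and M. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
\bibitem{BM} F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NIPS}, 2013.
\bibitem{CLS} R. Castro, G. Lugosi and P.-A. Savalle. Detection of correlations with adaptive sensing. arXiv:1311.5366.
\bibitem{DM} S. Dereich and T. M\"uller-Gronbach. General multilevel adaptations for stochastic approximation algorithms. arXiv:1506.05482.
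\bibitem{DL} R. Dorfman and K. Levy. Adapting to mixing time in stochastic optimization with Markovian data. \emph{ICML}, 2022.
\bibitem{Doya} K. Doya. Reinforcement learning in continuous time and space. \emph{Neural Comput.}, 12, 2000.
\bibitem{Frikha} N. Frikha. Multi-level stochastic approximation algorithms. \emph{Ann. Appl. Probab.}, 26, 2016.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.
\bibitem{JZ} Y. Jia and X. Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. \emph{JMLR}, 23, 2022.
\bibitem{KB} Z. Kobeissi and F. Bach. Temporal difference learning with continuous time and state in the stochastic setting. arXiv:2202.07960.
\bibitem{KBe} Z. Kobeissi and \'E. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967.
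\bibitem{LO} W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981.
\bibitem{Mao} X. Mao. \emph{Stochastic Differential Equations and Applications}. Second edition, Horwood, 2007.
\bibitem{Mou} W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.
\bibitem{MZ} W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966.
\bibitem{Ollivier} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
\bibitem{PJ} B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem{RG} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.
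\bibitem{Sutton} R. Sutton. Learning to predict by the methods of temporal differences. \emph{Mach. Learn.}, 3, 1988.
\bibitem{Tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Zhang} Z. Zhang et al. Managing temporal resolution in continuous value estimation: a fundamental trade-off. \emph{NeurIPS}, 2023.
\bibitem{Zheng} Y. Zheng et al. Beyond Bellman: high-order generator regression for continuous-time policy evaluation. arXiv:2604.18972.
\bibitem{Zhu} Y. Zhu. PhiBE: a PDE-based Bellman equation for continuous time policy evaluation. arXiv:2405.12535.
\end{thebibliography}

\appendix
\section{Proof of the main results}
\subsection{Proof of Theorem \ref{thm:main}}
The argument rests on a bound for averaged linear recursions.

\begin{theorem}\label{thm:lsa}
Let $S$ be positive definite and let $(A_j,\xi_j)_{j\ge0}$ be independent square-integrable pairs in $\RR^{n\times n}\times\RR^n$. Let $a_j>0$ and $s,\ee_j\ge0$ be deterministic. Assume that, for all $j$ and $u\in\RR^n$,
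\begin{enumerate}[(i)]
\item $u^\top\EE[A_j]u\ge\frac12|u|_S^2$;
\item $a_j\EE|A_ju|^2\le\frac14|u|_S^2$ and $a_j\EE|A_j^\top u|^2\le\frac14|u|_S^2$;
\item $a_j\Var(u^\top\xi_j)\le s^2|u|_S^2$ and $|u^\top\EE\xi_j|\le\ee_j|u|_S$.
\end{enumerate}
Let $\eta_{j+1}=\eta_j-a_j(A_j\eta_j+\xi_j)$ with $\eta_0$ deterministic. Set $T=\sum_{j<k}a_j$ and $\bar\eta=T^{-1}\sum_{j<k}a_j\eta_j$. Then
\[
\EE|\bar\eta|_S^2\le\frac1T\Big(8|\eta_0|^2+48ns^2+48\sum_{j<k}a_j\ee_j^2\Big).
\]
\end{theorem}

\begin{proof}
\emph{First step: an energy inequality.}
By (i) and (ii), $\frac12|u|_S^2\le|u|\,|u|_S/(2\sqrt{a_j})$, so $a_jS\le I$. Let $f\in\RR^n$ satisfy $|u^\top f|\le\ee|u|_S$ for all $u$. Taking $u=f$ gives $a_j|f|^2\le\ee^2$. For $M\in\{A_j,A_j^\top\}$ and deterministic $y$, it follows that
\begin{align}
\EE|y-a_j(My+f)|^2
&\le|y|^2-a_j|y|_S^2+2a_j\ee|y|_S+\tfrac{a_j}2|y|_S^2+2a_j\ee^2\notag\\
&\le|y|^2-\tfrac{a_j}4|y|_S^2+6a_j\ee^2,\label{eq:energy}
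\end{align}
where we used $2\ee|y|_S\le\frac14|y|_S^2+4\ee^2$.

\emph{Second step: the initial error and the bias.}
Write $\eta_j=\eta_j'+\eta_j''$. The sequence $\eta'$ starts at $\eta_0$ and follows the recursion with $\EE\xi_j$ in place of $\xi_j$. The sequence $\eta''$ starts at $0$ and follows it with $\tilde\xi_j=\xi_j-\EE\xi_j$. Since $\eta_j'$ is independent of $A_j$, summing \eqref{eq:energy} and using Jensen's inequality gives
\[
\EE|\bar\eta'|_S^2\le\frac1T\sum_{j<k}a_j\EE|\eta_j'|_S^2\le\frac1T\Big(4|\eta_0|^2+24\sum_{j<k}a_j\ee_j^2\Big).
\]

\emph{Third step: the noise.}
Let $f=S^{1/2}e$ with $|e|=1$. Define the adjoint sequence by $y_k=0$ and $y_j=(I-a_jA_j^\top)y_{j+1}+a_jf$. The vector $y_{j+1}$ depends only on $A_{j+1},\dots,A_{k-1}$. Summing \eqref{eq:energy} backwards, with $\ee=1$, yields $\sum_{j<k}a_j\EE|y_{j+1}|_S^2\le24T$. The two recursions give
\[
y_j^\top\eta_j''-y_{j+1}^\top\eta_{j+1}''=a_jy_{j+1}^\top\tilde\xi_j+a_jf^\top\eta_j''.
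\]
As $\eta_0''=y_k=0$, we obtain $Tf^\top\bar\eta''=-\sum_{j<k}a_jy_{j+1}^\top\tilde\xi_j$. These terms are orthogonal in $L^2$: for $i<j$, the vector $\tilde\xi_i$ is centred and independent of $(y_{i+1},y_{j+1},\tilde\xi_j)$. By (iii),
\[
T^2\,\EE(f^\top\bar\eta'')^2\le s^2\sum_{j<k}a_j\EE|y_{j+1}|_S^2\le24s^2T .
\]
Summing over an orthonormal basis of vectors $e$ gives $\EE|\bar\eta''|_S^2\le24ns^2/T$. The result follows from $|\bar\eta|_S^2\le2|\bar\eta'|_S^2+2|\bar\eta''|_S^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \ref{A2} and successive conditioning, the joint law of the first $k$ levels and observations is at most $\Lambda$ times their law under independent starts from $m$. The loss is a nonnegative function of these variables. It therefore suffices to treat independent starts from $m$, with $\Lambda=1$.

Set $\eta_j=\theta_j-\theta^*$ and $a_j=\alpha/L_j^2$. The map $g_j$ is affine, so we may write $L_jg_j(\theta)=A_j(\theta-\theta^*)+\xi_j$. Then \eqref{eq:ML} is the recursion of Theorem \ref{thm:lsa}. Note that $\frac23\sqrt{2^{1-L}}\le2^{-L/2}$.

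The linear part of $g_j$ is obtained by setting $r=0$. Proposition \ref{prop:dir} with $r=0$ thus gives
\[
|u^\top(\EE A_j-H)\theta|\le2^{-L_j/2}K^2|u|_S|\theta|_S,
\qquad
\|u^\top A_j\theta\|_2\le L_jK^2|u|_S|\theta|_S .
\]
Since $2^{L_j}\ge4K^4$, the first inequality implies (i). Square the second and sum it over the canonical basis, in either argument. This bounds $\EE|A_ju|^2$ and $\EE|A_j^\top u|^2$ by $L_j^2K^4\tr(S)|u|_S^2$, which implies (ii).

Proposition \ref{prop:dir} at $\theta^*$, where $G_0$ vanishes, gives (iii) with $s^2=\alpha K^2B^2$ and $\ee_j=2^{-L_j/2}KB$. At most $2^{L-1}$ indices $j$ have $L_j=L$, so
\[
\sum_{j\geq0}a_j\ee_j^2\le\alpha K^2B^2\sum_{L\ge1}\frac1{2L^2}\le\alpha K^2B^2 .
\]
Finally $T\ge\alpha k/L_k^2$, and Theorem \ref{thm:lsa} gives the stated bound.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:pairs}}
We first build Gaussian models on a Euclidean space, in which a weak rotation of the features is spread over $J$ time scales. We then transfer them to the torus.

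\paragraph{The linear models.}
Let $J\ge1$, $\lambda_1\ge2$ and $\lambda_j=2^{j-1}\lambda_1$. Let $\ee\in\RR$ satisfy
\begin{equation}\label{eq:small}
|\ee|\,\lambda_J^{q-1/2}\le1/100 .
\end{equation}
Since $J^2\le5\cdot2^{J/2}$, this implies $|\ee|J^2\le1/20$. Let $W,W^1,\dots,W^J$ be complex Brownian motions, each with independent standard real and imaginary parts. Let $W'$ be a standard real Brownian motion, and take all of them independent. Consider
\begin{equation}\label{eq:OU}
\begin{aligned}
dZ&=\Big(-Z+\mathrm i\ee\sum_{j=1}^J\lambda_jY^j\Big)dt+dW,\\
dY^j&=-\lambda_jY^j\,dt+dW+dW^j,\qquad dU=-U\,dt+dW',
\end{aligned}
\end{equation}
with $\vp=(\re Z,\im Z)^\top$, $r=\re Z+U$ and $\rho=1$. This is a linear diffusion on $\RR^{2J+3}$. Its diffusion matrix is invertible and its drift matrix has eigenvalues $-1$ and $-\lambda_j$. It has a centred Gaussian stationary solution, for which \eqref{eq:S} still holds.

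\begin{lemma}\label{lem:OU}
Under \eqref{eq:small}, the following hold for \eqref{eq:OU}.
\begin{enumerate}[(a)]
\item Every finite linear combination $\zeta$ of measurements satisfies $|\Var_\ee\zeta-\Var_0\zeta|\le9|\ee|\Var_0\zeta$.
\item The limits satisfy $|\theta^*_\ee-\theta^*_{-\ee}|\ge0.6\,|\ee|J$.
\item The inequalities \eqref{eq:class} hold strictly.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{First step: the spectrum.}
Let $\psi_j(\omega)=\lambda_j/(\lambda_j+\mathrm i\omega)$. The transfer functions from $W$ and from $W^j$ to $Z$ are $(1+\mathrm i\ee\sum_j\psi_j)/(1+\mathrm i\omega)$ and $\mathrm i\ee\psi_j/(1+\mathrm i\omega)$. Hence $\EE[Z_tZ_0]=0$ and, by Plancherel's formula,
\[
c_\ee(t):=\EE[Z_t\overline{Z_0}]=\frac1\pi\int_\RR e^{\mathrm i\omega t}\frac{F_\ee(\omega)}{1+\omega^2}\,d\omega,
\qquad F_\ee=1+2\ee f_1+\ee^2f_2,
\]
where
\[
f_1(\omega)=\sum_j\frac{\lambda_j\omega}{\lambda_j^2+\omega^2},
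\qquad f_2=\Big|\sum_j\psi_j\Big|^2+\sum_j|\psi_j|^2 .
\]
The function $f_1$ is odd, and $|f_1(\omega)|\le\sum_j\min(\lambda_j/|\omega|,|\omega|/\lambda_j)\le4$. The function $f_2$ is even, and $0\le f_2\le2J^2$. Thus $|F_\ee-1|\le9|\ee|$.

On one trajectory, a combination of measurements has the form $\re\int Z\,d\mu+\int U\,d\mu'$, for a finite complex measure $\mu$ and a finite signed measure $\mu'$. Its variance is
\[
\frac1{2\pi}\int_\RR\Big|\int e^{\mathrm i\omega t}\mu(dt)\Big|^2\frac{F_\ee(\omega)}{1+\omega^2}\,d\omega+\Var\Big(\int U\,d\mu'\Big).
\]
The last term does not depend on $\ee$, and variances add over independent trajectories. This proves (a).

\emph{Second step: the limit.}
We have
\begin{equation}\label{eq:cov}
\EE[\vp(X_t)\vp(X_0)^\top]=\frac12\begin{pmatrix}\re c_\ee(t)&-\im c_\ee(t)\\ \im c_\ee(t)&\re c_\ee(t)\end{pmatrix}.
\end{equation}
The real part of $c_\ee(t)$ is even in $\ee$ and in $t$, and the imaginary part is odd in both. For $t>0$, partial fractions and the identity $\int_\RR\frac{\omega\sin\omega t}{\lambda^2+\omega^2}d\omega=\pi e^{-\lambda t}$ give
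\begin{equation}\label{eq:imc}
\im c_\ee(t)=2\ee\sum_j\frac{\lambda_j}{\lambda_j^2-1}\big(e^{-t}-e^{-\lambda_jt}\big).
\end{equation}
Let $\nu=c_\ee(0)/2$, so that $\frac12\le\nu\le\frac12+\ee^2J^2\le0.5025$. By \eqref{eq:S}, $S=sI$ with $s=\nu+\frac12$. Differentiating \eqref{eq:cov} at $t=0^+$ gives the off-diagonal entries of $H$. Since $\EE_m[r\vp]=(\nu,0)^\top$, we obtain
\[
H=\begin{pmatrix}s&-a\\a&s\end{pmatrix},\qquad
\theta_\ee^*=\frac{\nu}{s^2+a^2}\begin{pmatrix}s\\-a\end{pmatrix},
\qquad a=\ee\sum_j\frac{\lambda_j}{\lambda_j+1}.
\]
Changing the sign of $\ee$ changes that of $a$ and preserves $\nu$ and $s$. As $\frac23|\ee|J\le|a|\le\frac1{20}$, the distance $2\nu|a|/(s^2+a^2)$ is at least $0.6|\ee|J$. This proves (b).

\emph{Third step: the regularity.}
By induction on $p$,
\[
\cA^pZ=(-1)^p\Big(Z-\mathrm i\ee\sum_j(\lambda_j+\dots+\lambda_j^p)Y^j\Big),\qquad \cA^pU=(-1)^pU .
\]
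The real and imaginary parts of $Y^j$ have variance $1/\lambda_j$. For $p\le q$, this gives
\[
\|\cA^p\vp_i\|_2\le\sqrt\nu+2|\ee|\sum_j\lambda_j^{q-1/2}\le\sqrt\nu+7|\ee|\lambda_J^{q-1/2}\le0.8,
\]
and $\|\cA^pr\|_2^2\le0.64+0.5$. These variables are centred Gaussian, so their $L^4$ norms are $3^{1/4}$ times their $L^2$ norms, and are less than $2$. Finally $|\sigma^\top\nabla\vp_i|=1$ and $1\le s\le1.01$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:lecam}
Assume \eqref{eq:small}. Consider an estimator making finitely many measurements, whose output laws under the linear models $\ee$ and $-\ee$ are within total variation distance $1/4$. Then $\EE|\hat\theta-\theta^*|_S^2\ge\ee^2J^2/64$ for some model in $\cM_q$ of dimension $2J+3$.
\end{lemma}

\begin{proof}
Approximate both models by the torus models of Lemma \ref{lem:torus}, indexed by $N$. Under either linear model, the probability that the estimator uses only the first $T$ trajectories and only times in $[0,T]$ tends to one as $T\to\infty$. Hence its output law under the torus model converges in total variation to its output law under the linear model.

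By Lemma \ref{lem:OU}, for large $N$ both torus models are in $\cM_q$, and their limits $\theta_\pm^*$ are at least $|\ee|J/2$ apart. For large $N$ their output laws $P_\pm$ are also within distance $1/2$. Integrate the inequality $|x-\theta_+^*|^2+|x-\theta_-^*|^2\ge\ee^2J^2/8$ against the measure $\min(P_+,P_-)$, which has mass at least $1/2$. One of the two Euclidean risks is then at least $\ee^2J^2/32$. We conclude with $S\ge I/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $J$ be the minimum in the statement, $\lambda_1=2$ and $\ee=1/(100\sqrt k)$. Then $\lambda_J^{q-1/2}\le\sqrt k$, so \eqref{eq:small} holds. Let $P_0,P_\ee,P_{-\ee}$ be the output laws under the three linear models. Lemma \ref{lem:OU}(a) and Lemma \ref{lem:KL} give $\mathrm{KL}(P_0\|P_{\pm\ee})\le81k\ee^2=0.0081$. By Pinsker's inequality, $P_\ee$ and $P_{-\ee}$ are within total variation distance $2\sqrt{0.0081/2}<1/4$. Lemma \ref{lem:lecam} gives the lower bound $J^2/(640000\,k)$.
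\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Take $J=1$, $\lambda=\lambda_1=k^{1/(2q)}\ge2$ and $\ee=c_1\sqrt{\lambda/k}$, with $0<c_1\le1/100$ to be chosen. Then \eqref{eq:small} holds. Observing a transition with step $h$ amounts to observing the centred Gaussian vector
\[
\Big(\vp(X_0),\ \frac{\vp(X_h)-\vp(X_0)}{\sqrt h},\ R\Big)\in\RR^5,
\]
whose covariance we denote by $\Sigma_\ee(h)$.

For $\ee=0$, the processes $\re Z$, $\im Z$ and $U$ are independent Ornstein--Uhlenbeck processes, and $U$ enters only $R$. Thus $\Sigma_0(h)$ is positive definite, and it is continuous on $(0,1]$. As $h\to0$ it tends to the covariance of $(\vp(X_0),\xi,r(X_0))$, with $\xi$ an independent standard Gaussian vector. This limit is also positive definite. By compactness and Lemma \ref{lem:OU}(a), $\Sigma_{\pm\ee}(h)\ge c_0I$ for all $h\in(0,1]$, with $c_0>0$ absolute.

Let $\Delta=\Sigma_\ee(h)-\Sigma_{-\ee}(h)$. Only $\im c_\ee$ contributes to $\Delta$. For $t\geq0$, we have $0\le e^{-t}-e^{-\lambda t}\le\min(1,(\lambda-1)t)\le\sqrt{(\lambda-1)t}$. So \eqref{eq:imc} gives $|\im c_\ee(t)|\le3\ee\sqrt{h/\lambda}$ for $|t|\le h$. By \eqref{eq:cov}, the covariance block of the normalised increment is $h^{-1}\re(c_\ee(0)-c_\ee(h))I$, which cancels in $\Delta$. Every other entry contains at most one factor $h^{-1/2}$. Hence $\|\Delta\|_F\le C\ee/\sqrt\lambda$, with $C$ absolute.

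The sum of the two Kullback--Leibler divergences between these Gaussian laws is
\[
\tfrac12\tr\big(\Sigma_{-\ee}^{-1}\Delta\Sigma_\ee^{-1}\Delta\big)\le\frac{C^2\ee^2}{2c_0^2\lambda},
\]
uniformly in $h$. By the chain rule, the divergence for $k$ transitions with adaptive steps is at most $C^2c_1^2/(2c_0^2)$. Choose $c_1$ so that this is at most $1/8$. Pinsker's inequality and Lemma \ref{lem:lecam} give the lower bound $\ee^2/64=c_1^2k^{-1+1/(2q)}/64$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:extra}}
\begin{proof}
Let $\EE_x$ denote the expectation given $X=x$. For $f\in C^4$, uniformly in $x$ and $h\le1$,
\begin{align*}
\EE_xf(X')&=f(x)+h\cA f(x)+O(h^2),&\EE_x[X'-X]&=hb(x)+O(h^2),\\
\EE_x|X'-X|^4&=O(h^2),&\EE_xR&=r(x)+O(h).
\end{align*}
For the exact dynamics these follow from It\^o's formula, since $\cA f$, $b$ and $r$ are $C^2$. For the Euler--Maruyama step they follow from Taylor's formula.

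Let $w=u^\top\vp$. By Taylor's formula, both directions satisfy $|u^\top g(\theta)|=O(1+|X'-X|^2/h)$, so their second moments are bounded. Applying the expansions above to $v$, $w$ and $vw$, we find that $\EE_x[u^\top g(\theta)]$ equals, up to $O(h)$,
\[
w(\cL v-r)\quad\text{for \eqref{eq:sto}},\qquad
\tfrac12\nabla w^\top\sigma\sigma^\top\nabla v+w(\rho v-r)\quad\text{for \eqref{eq:sym}}.
\]
Both functions are $C^p$. Their means under $m$ are $u^\top(H\theta-\EE_m[r\vp])$ and $u^\top(S\theta-\EE_m[r\vp])$, and we have assumed $S=H$ in the second case.

Write $g_j(\theta)=A_j(\theta-\theta^*)+\xi_j$. Fix a basis of the span that is orthonormal for the right-hand side of \eqref{eq:S}. Apply these estimates and \ref{A4} to each $w$ in this basis, first with $r=0$ and $v$ in the basis, then with the true reward and $v=v_{\theta^*}$. By linearity, there is $C_0$, with the dependence allowed in the statement, such that
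\begin{align*}
|u^\top(\EE A_j-H)\theta|&\le C_0h_j|u|_S|\theta|_S,&\|u^\top A_j\theta\|_2&\le C_0|u|_S|\theta|_S,\\
|u^\top\EE\xi_j|&\le C_0h_j|u|_S,&\|u^\top\xi_j\|_2&\le C_0|u|_S .
\end{align*}
If $h_j\le1/(2C_0)$ and $\alpha\le1/(4C_0^2\tr S)$, Theorem \ref{thm:lsa} applies with $a_j=\alpha$, $s^2=\alpha C_0^2$ and $\ee_j=C_0h_j$. It gives the result.
\end{proof}

\section{Technical results}
\subsection{Proof of Proposition \ref{prop:dir}}
\begin{proof}
Let $(X_t)$ be stationary. For $l\ge1$ and $h=2^{-l}$, definition \eqref{eq:g} reads
\begin{equation}\label{eq:g2}
u^\top g^l=\frac{\big(w(X)-\gamma_hw(X^-)\big)\big(v(X)-\gamma_hv(X')\big)}{2h}-\frac{w(X)-w(X^-)}2\,R .
\end{equation}

\emph{First step: the means.}
Set $C(t)=\gamma_t\EE[w(X_0)v(X_t)]$ and $D(t)=\int_0^t\EE[w(X_0)r(X_s)]\,ds$. Then $u^\top G_h=(C(0)-C(h)-D(h))/h$. Expanding \eqref{eq:g2} and using stationarity,
\[
\EE[u^\top g^l]=\frac{C(0)-2C(h)+C(2h)}{2h}-\frac{2D(h)-D(2h)}{2h}=u^\top(G_h-G_{2h}).
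\]
Since $\EE[g^0]=G_1$, the sum in \eqref{eq:tele} telescopes.

\emph{Second step: the second moments.}
We use the inequality $\EE|\int_0^h\chi_t\cdot dW_t|^4\le36h\int_0^h\EE|\chi_t|^4dt$, valid for bounded progressively measurable $\chi$ \cite[Theorem 1.7.1]{Mao}. With It\^o's formula and stationarity, it gives, for $f\in C^2$, $h\le1$ and $\gamma\in\{\gamma_h,1\}$,
\begin{equation}\label{eq:incr}
\|f(X_h)-\gamma f(X_0)\|_4\le\rho h\|f\|_4+h\|\cA f\|_4+\sqrt{6h}\,\|\sigma^\top\nabla f\|_4\le\sqrt h\,\|f\|_* .
\end{equation}
The same bound holds for $f(X_0)-\gamma f(X_h)$. Moreover $\|R\|_4\le\|r\|_4$. H\"older's inequality, applied to \eqref{eq:g2} and to $u^\top g^0=w(X)\delta_1$, now gives \eqref{eq:mom}.

\emph{Third step: the bias.}
By It\^o's formula,
\[
u^\top G_h=\frac1h\int_0^h\EE\big[w(X_0)\big(\gamma_t\cL v(X_t)-r(X_t)\big)\big]dt .
\]
By stationarity, $u^\top G_0=\EE[w(X_t)(\cL v-r)(X_t)]$ for every $t$. Therefore
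\[
u^\top(G_h-G_0)=\frac1h\int_0^h\EE\Big[\big(\gamma_tw(X_0)-w(X_t)\big)\cL v(X_t)-\big(w(X_0)-w(X_t)\big)r(X_t)\Big]dt .
\]
By \eqref{eq:incr} and $\|\cL v\|_4\le\|v\|_*$, the integrand is at most $\sqrt t\,\|w\|_*(\|v\|_*+\|r\|_4)$ in absolute value. Integrating gives \eqref{eq:bias}.
\end{proof}

\subsection{Adaptive measurements of a Gaussian process}
\begin{lemma}\label{lem:KL}
Consider a family of real random variables that is jointly centred Gaussian under both $P$ and $Q$. Suppose that every finite linear combination $\zeta$ satisfies $|\Var_Q\zeta-\Var_P\zeta|\le\tau\Var_P\zeta$, where $\tau\le1/2$. If a procedure reads $k$ of these variables adaptively, then its output laws satisfy $\mathrm{KL}(P_{\rm out}\|Q_{\rm out})\le k\tau^2$.
\end{lemma}

\begin{proof}
By convexity of the divergence, we may fix the internal randomness of the procedure. Add to the family $k$ auxiliary variables that are standard Gaussian and independent of everything else under both laws. If a requested variable is $P$-almost surely a linear combination of those already read, the same relation holds under $Q$. In that case we read an unused auxiliary variable instead.

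Orthonormalise the successive requests in $L^2(P)$ by the Gram--Schmidt process, and let $\xi=(\xi_1,\dots,\xi_k)$ be the answers to the orthonormalised requests. The output is a fixed function of $\xi$, so it suffices to bound the divergence between the laws of $\xi$.

For $x\in\RR^k$, let $I+D(x)$ be the $Q$-covariance matrix of the $k$ fixed orthonormalised variables that are requested when the answers are $x$. Then $\|D(x)\|_{\rm op}\le\tau$, and $D_{ij}(x)$ depends only on $x_1,\dots,x_{\max(i,j)-1}$. Multiplying the successive conditional densities shows that the density of $\xi$ at $x$ is that of $\mathcal N(0,I)$ under $P$, and that of $\mathcal N(0,I+D(x))$ under $Q$. With $D=D(\xi)$, the divergence is
\[
\tfrac12\EE_P\big[\ln\det(I+D)+\xi^\top\big((I+D)^{-1}-I\big)\xi\big]
\le\tfrac12\EE_P\big[\tr D-\xi^\top D\xi\big]+k\tau^2 .
\]
Here we used $\ln\det(I+D)\le\tr D$ and $(I+D)^{-1}\le I-D+2\tau^2I$. Conditioning on $\xi_1,\dots,\xi_{j-1}$ gives $\EE_P[D_{ij}\xi_i\xi_j]=0$ for $i<j$, and $\EE_P[D_{jj}\xi_j^2]=\EE_P[D_{jj}]$. The last expectation is therefore zero.
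\end{proof}

\subsection{From linear models to the torus}
\begin{lemma}\label{lem:torus}
Consider $dX=MX\,dt+\sigma\,dW$ on $\RR^d$, where $\sigma$ is invertible and the eigenvalues of $M$ have negative real parts. Let $\vp$ and $r$ be linear. There is a sequence of smooth models on $\TT^d$, with constant invertible diffusion matrices, along which $S$, $H$, $\EE_m[r\vp]$ and the norms in \eqref{eq:class} converge to those of the linear model. Moreover, for every $T$, the stationary law of $(\vp(X_t),r(X_t))_{0\le t\le T}$ converges in total variation to that of the linear model.
\end{lemma}

\begin{proof}
The stationary covariance $\Gamma$ is positive definite and satisfies $M\Gamma+\Gamma M^\top=-\sigma\sigma^\top$. Choose smooth $\ZZ^d$-periodic functions $\tilde\Phi,\tilde\vp,\tilde r$ that agree on $[-\frac14,\frac14]^d$ with $\frac12x^\top\Gamma^{-1}x$, $\vp$ and $r$, and such that $\tilde\Phi>0$ outside $\ZZ^d$. On $\RR^d/N\ZZ^d$, keep $\sigma$ and define
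\[
\Phi^N=N^2\tilde\Phi(\cdot/N),\qquad b^N=M\Gamma\nabla\Phi^N,\qquad\vp^N=N\tilde\vp(\cdot/N),\qquad r^N=N\tilde r(\cdot/N).
\]
We have
\[
\operatorname{div}\big(b^Ne^{-\Phi^N}\big)=-\tr\big(M\Gamma D^2e^{-\Phi^N}\big)=\tfrac12\tr\big(\sigma\sigma^\top D^2e^{-\Phi^N}\big).
\]
So the invariant measure, which is unique by ellipticity, has density proportional to $e^{-\Phi^N}$.

On the cube $[-N/4,N/4]^d$, the data and the unnormalised density coincide with those of the linear model. On the rest of the torus, $\Phi^N\ge cN^2$ for some $c>0$, while $b^N$, $\vp^N$, $r^N$ and their derivatives of any fixed order are $O(N)$. Hence all the stated moments converge, and the invariant measures, viewed on $[-N/2,N/2)^d$, converge in total variation.

The two stationary processes can thus be started at the same point with probability tending to one. Driven by the same Brownian motion, they coincide until they leave the cube, and the probability that this happens before time $T$ tends to zero. Finally, the change of variable $x\mapsto x/N$ gives a model on $\TT^d$ and alters none of the quantities in the statement.
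\end{proof}

\subsection{Proof of Lemma \ref{lem:traj}}
\begin{proof}
Let $p_t$ be the transition density. By invariance, $m$ has a density $m(y)\ge\kappa$. By Doeblin's coupling, $p_t(x,\cdot)$ is within total variation distance $(1-\kappa)^t$ of $m$ for integers $t\geq1$. Hence
\[
p_{t+1}(x,y)-m(y)=\int\big(p_t(x,z)-m(z)\big)p_1(z,y)\,dz\le\kappa^{-1}(1-\kappa)^t\le\kappa^{-2}e^{-\kappa t}m(y).
\]
Take $t=\lceil\frac2\kappa\ln\frac{2(k+1)}\kappa\rceil$. The observation times depend only on the levels, which are independent of the trajectory. The Markov property then gives \ref{A2} with $\beta_k=1/(4(k+1)^2)$, and $\Lambda\le e^{\pi^2/24}<2$.
\end{proof}

\end{document}
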